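# A Short Proof of a Corrected Convergence Bound for Asynchronous Federated Learning in Decentralized Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ma et al. on staleness-aware asynchronous decentralized federated learning (SA-ADFL) bounds the optimality gap by a decaying term plus a residual. We show that this theorem is false as published: for scalar quadratic losses on trees, it fails by an arbitrarily large factor. We then prove a corrected bound by one descent inequality and one scalar induction. It keeps the published step sizes and decaying term and changes only the residual, whose leading constant is optimal. We assume smooth, strongly convex losses, bounded gradient divergence, the sample-gradient inequality used in the original proof, and a sample-independent schedule with bounded staleness. The same induction recovers the published inequality in two restricted cases.

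**Keywords:** Federated learning · Asynchronous · Decentralized · Staleness · Convergence

## 1 Introduction

In asynchronous decentralized federated learning, a worker averages the models it has cached from its neighbors and then takes a stochastic gradient step on its own data. Ma et al. [1] proposed SA-ADFL to control the age of these cached models. In the notation of Sects. 3 and 4, their main result [1, Theorem 1] asserts that

$$
\mathbb E[F(\overline{\mathbf w}_T)]-F^*\le \kappa\,(F(\mathbf w_0)-F^*)+\delta, \tag{1}
$$

where

$$
\kappa=\sum_i\alpha_i\rho^{\frac{\psi_iT}{1+\tau_{max}}},\qquad
\delta=\sum_i\alpha_i\frac{1-\rho^{\psi_iT}}{1-\rho}\sum_{j\in\mathcal V_i}\sigma^i_j\delta_j .
$$

Here $\delta$ is written in the scalar form of [1, Eq. (25)]. Inequality (1) cannot be proved in this generality, because its residual misses two effects:

- **Distant workers:** The residual charges a worker only for the errors $\delta_j$ of its neighborhood, but repeated averaging carries errors along paths of every length.
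- **Inherited errors:** The residual charges worker $v_i$ for $\psi_iT$ updates, but one cached model may contain the errors of many more.

We therefore prove (1) with a corrected residual. Our contributions are the following.

- Under the assumptions of Sects. 3.2 and 4.1, we prove (1) with the same $\kappa$ and with $\delta$ replaced by $\mathbf A\sum_{k<T}(\rho\mathbf S)^k\boldsymbol\Delta$ (Theorem 1). The three auxiliary matrix sequences and the matrix-product lemma of [1] are not needed.
- Under the same assumptions, we recover (1) in two cases (Corollary 1). With a common upper bound in place of the $\delta_j$, it holds whenever it promises an improvement on the initial model. It also holds after sufficiently many updates of every worker if the network is connected, $\mathbf{AS}=\mathbf A$, $\tau_{max}\ge1$ and the initial model is not optimal.
- We show that no constant multiple of the published bound is valid in general, and that the corrected residual cannot be multiplied by a universal constant below one (Theorem 2).

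## 2 Related Works

### 2.1 Convergence Analysis of SA-ADFL

The closest work is [1]. Our Lemma 1 is its single-step estimate, which we reprove by a condensed form of its argument. The gap in [1] comes afterwards, between Eqs. (21) and (22). The former involves the past errors of a worker's *neighbors*. The latter uses diagonal matrices, so it involves only the worker's *own* past errors. The analysis of the successor mechanism DySTop [2] uses the same reduction. Its residual is stated differently, and we make no claim about that statement. We know of no earlier correction of (1).

### 2.2 Delayed Iterations and Network Averaging

Our tools are classical. Comparison arguments for asynchronous iterations are developed by Bertsekas and Tsitsiklis [3]. Absorbing a delay $\tau$ into the rate $\rho^{1/(1+\tau)}$ is the device of Feyzmahdavian, Aytekin and Johansson [4]; see also [5, Lemma 3.1]. Chen and Sayed [6] propagate a vector of per-node errors through a stochastic matrix in the synchronous setting. Our Lemma 2 combines these ideas.

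The counterexamples use two known phenomena. Asynchronous decentralized gradient methods can share the fixed point of their synchronous versions [7], and row-stochastic averaging weights workers by its stationary distribution [8, 9]. We prove the instances that we need.

## 3 Asynchronous Decentralized Federated Learning

### 3.1 Federated Learning

There are $N$ workers $v_1,\dots,v_N$. Worker $v_i$ has $D_i$ samples and loss $F_i(\mathbf w)=\mathbb E[F_i(\mathbf w;\zeta)]$, where $\zeta$ is uniform over its samples. The global loss is $F=\sum_i\alpha_iF_i$ with $\alpha_i=D_i/\sum_jD_j$, and its minimum is $F^*$.

The workers form an undirected graph, and $\mathcal V_i$ consists of $i$ and the indices of the neighbors of $v_i$. Put $\sigma^i_j=D_j/\sum_{k\in\mathcal V_i}D_k$ for $j\in\mathcal V_i$, and $\sigma^i_j=0$ otherwise. Inequalities between vectors are entrywise.

**Table 1.** Key notations.

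| Symbol | Meaning |
|---|---|
| $\mathbf A$ | The row vector $[\alpha_1,\dots,\alpha_N]$ |
| $\mathbf S$ | The row-stochastic matrix with $(i,j)$ entry $\sigma^i_j$ |
| $\boldsymbol\Delta$ | The column vector of single-step errors $\delta_i$ (Sect. 4.1) |
| $n_i=\psi_iT$ | The number of updates of $v_i$ in the first $T$ rounds |
| $E_0$ | The initial gap $F(\mathbf w_0)-F^*$ |

The symbol $\psi_i$ is undefined in [1]. We follow [2], where it is the activation frequency. Theorem 2 does not depend on this choice.

### 3.2 Asynchronous Decentralized Architecture

All workers start from $\mathbf w_i(0)=\mathbf w_0$, and one worker updates in each round $t=0,1,\dots$. Call $s$ a *version* of $v_j$ if $s=0$ or $v_j$ updated in round $s-1$. The worker $v_i$ selected in round $t$ holds a version $s_j\le t$ of $v_j$ for each $j\in\mathcal V_i$. With a fresh sample $\zeta_t$, it computes

$$
\hat{\mathbf w}_i(t)=\sum_{j\in\mathcal V_i}\sigma^i_j\mathbf w_j(s_j),\qquad
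\mathbf w_i(t+1)=\hat{\mathbf w}_i(t)-\eta\nabla F_i(\hat{\mathbf w}_i(t);\zeta_t). \tag{2}
$$

The other workers keep their models. The output is $\overline{\mathbf w}_T=\sum_i\alpha_i\mathbf w_i(T)$.

The *staleness* of a cached model is the age $t-s_j$ of its version, as in [1, Eq. (21)]. Every model used in (2) has staleness at most $\tau_{max}$.

The *schedule* is the sequence of selected workers and cached versions. We assume that it is independent of the samples, and condition on it. It is otherwise arbitrary. The SA-ADFL scheduler uses only timing and staleness information.

## 4 Convergence Analysis

### 4.1 Assumptions

Let $\mathbf w_i^*$ minimize $F_i$, and write $F_i^*=F_i(\mathbf w_i^*)$.

**Assumption 1.** Each $F_i$ is $L$-smooth.

**Assumption 2.** Each $F_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** Each divergence $\xi_i=\sup_{\mathbf w}\|\nabla F(\mathbf w)-\nabla F_i(\mathbf w)\|$ is finite, and for all $\mathbf w$,

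$$
\mathbb E\|\nabla F_i(\mathbf w;\zeta)-\nabla F_i(\mathbf w_i^*;\zeta)\|^2\le 2L\,(F_i(\mathbf w)-F_i^*). \tag{3}
$$

Assumption 3 is not listed in [1] but is used there: (3) is its Eq. (10), taken from [10].

Inequality (3) holds whenever the sample losses are convex and $L$-smooth. Indeed, let $\phi$ be $F_i(\cdot\,;\zeta)$ minus its linearization at $\mathbf w_i^*$. Then $0\le\phi(\mathbf w-\nabla\phi(\mathbf w)/L)\le\phi(\mathbf w)-\|\nabla\phi(\mathbf w)\|^2/(2L)$, and averaging over $\zeta$ gives (3).

As in [1, Eq. (14)], we take $0<\eta<\mu/(2L^2)$ throughout and set

$$
\rho=1-\mu\eta\in(0,1),\qquad g_i^*=\mathbb E\|\nabla F_i(\mathbf w_i^*;\zeta)\|^2,\qquad \delta_i=\frac\eta2\xi_i^2+L\eta^2g_i^* .
$$

### 4.2 Analysis of Convergence Bounds

Assumptions 1–3 and the model of Sect. 3.2 are in force in this subsection.

**A Single Local Update.**

**Lemma 1.** *For every $i$ and $\mathbf w$,*

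$$
\mathbb E[F(\mathbf w-\eta\nabla F_i(\mathbf w;\zeta))]-F^*\le\rho\,(F(\mathbf w)-F^*)+\delta_i .
$$

*Proof.* Write $\mathbf a=\nabla F(\mathbf w)$, $\mathbf b=\nabla F_i(\mathbf w)$ and $\mathbf g=\nabla F_i(\mathbf w;\zeta)$. Strong convexity gives $\|\mathbf a\|^2\ge2\mu(F(\mathbf w)-F^*)$ and $\|\mathbf b\|^2\ge2\mu(F_i(\mathbf w)-F_i^*)$. By (3),

$$
\mathbb E\|\mathbf g\|^2\le4L(F_i(\mathbf w)-F_i^*)+2g_i^*\le\tfrac{2L}{\mu}\|\mathbf b\|^2+2g_i^*.
$$

Smoothness and $L^2\eta/\mu<1/2$ now give

$$
\begin{aligned}
\mathbb E[F(\mathbf w-\eta\mathbf g)]-F(\mathbf w)
&\le-\eta\langle\mathbf a,\mathbf b\rangle+\tfrac\eta2\|\mathbf b\|^2+L\eta^2g_i^*\\
&=-\tfrac\eta2\|\mathbf a\|^2+\tfrac\eta2\|\mathbf a-\mathbf b\|^2+L\eta^2g_i^*\\
&\le-\mu\eta\,(F(\mathbf w)-F^*)+\delta_i. \qquad\square
\end{aligned}
$$

**An Induction over Versions.** We bound each model only when it is created, so idle workers need no bookkeeping.

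**Lemma 2.** *Let $C\ge0$. Let $\mathbf h(0)\le\mathbf h(1)\le\cdots$ satisfy $\mathbf h(t+1)=\rho\mathbf S\mathbf h(t)+\boldsymbol\Delta$, with $E_0\le C+h_i(0)$ for all $i$. Then*

$$
\mathbb E[F(\overline{\mathbf w}_T)]-F^*\le\kappa C+\mathbf A\mathbf h(T).
$$

*Proof.* Put $q=\rho^{1/(1+\tau_{max})}$ and $e_i(s)=\mathbb E[F(\mathbf w_i(s))]-F^*$. We show by induction on $s$ that

$$
e_i(s)\le q^sC+h_i(s)\quad\text{whenever $s$ is a version of $v_i$.} \tag{4}
$$

For $s=0$ this is a hypothesis. Suppose that $v_i$ updates in round $t$, using versions $s_j\in[t-\tau_{max},t]$. Apply Lemma 1 conditionally on the past, then convexity of $F$, then the induction hypothesis:

$$
\begin{aligned}
e_i(t+1)&\le\rho\sum_{j\in\mathcal V_i}\sigma^i_je_j(s_j)+\delta_i\\
&\le\rho q^{t-\tau_{max}}C+\rho(\mathbf S\mathbf h(t))_i+\delta_i
=q^{t+1}C+h_i(t+1).
\end{aligned}
$$

This proves (4). After $T$ rounds, $v_i$ has updated $n_i$ times, so its latest version lies in $[n_i,T]$. Hence $e_i(T)\le q^{n_i}C+h_i(T)$. Average with the weights $\alpha_i$ and use convexity of $F$. $\square$

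**Convergence Bound of SA-ADFL.**

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\eta<\mu/(2L^2)$. For every sample-independent schedule with staleness at most $\tau_{max}$ and every $T\ge0$,*

$$
\mathbb E[F(\overline{\mathbf w}_T)]-F^*\le\kappa\,(F(\mathbf w_0)-F^*)+\delta',
$$

*where*

$$
\kappa=\sum_i\alpha_i\rho^{\frac{\psi_iT}{1+\tau_{max}}},\qquad
\delta'=\mathbf A\sum_{k=0}^{T-1}(\rho\mathbf S)^k\boldsymbol\Delta .
$$

*Proof.* Apply Lemma 2 with $C=E_0$ and $\mathbf h(t)=\sum_{k<t}(\rho\mathbf S)^k\boldsymbol\Delta$. $\square$

**Cases in Which the Published Bound Holds.** A second choice of $\mathbf h$ gives (1) itself under additional conditions.

**Corollary 1.** *Under the hypotheses of Theorem 1, inequality (1) holds in each of the following cases.*

*(a) Every $\delta_j$ is replaced by $\delta_{max}=\max_k\delta_k$, and the resulting right-hand side is less than $E_0$.*

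*(b) The graph is connected, $\mathbf{AS}=\mathbf A$, $E_0>0$, $\tau_{max}\ge1$, and $\min_in_i$ exceeds a threshold depending only on $E_0$, $\rho$, $\mathbf S$ and $\boldsymbol\Delta$.*

*Proof.* Both lemmas remain valid when the $\delta_j$ are enlarged, so in case (a) we take all of them equal to $\delta_{max}$. Let $\mathbf h=\sum_{k\ge0}(\rho\mathbf S)^k\boldsymbol\Delta$ and $m=\min\{E_0,h_1,\dots,h_N\}$. Lemma 2, with the constant sequence $\mathbf h$ and $C=E_0-m$, bounds the gap by $\kappa(E_0-m)+\mathbf{Ah}$.

In both cases $\mathbf{Ah}=\mathbf{AS}\boldsymbol\Delta/(1-\rho)$. The right-hand side of (1) minus our bound therefore equals

$$
\sum_i\alpha_i\Big(m\rho^{\frac{n_i}{1+\tau_{max}}}-\frac{\rho^{n_i}(\mathbf S\boldsymbol\Delta)_i}{1-\rho}\Big).
$$

It suffices to show that each summand is nonnegative.

In case (a), if $E_0\le\delta_{max}/(1-\rho)$, then the right-hand side of (1) is at least $\sum_i\alpha_i(\rho^{n_i}+1-\rho^{n_i})E_0=E_0$, contrary to hypothesis. So $m=\delta_{max}/(1-\rho)$, and the claim follows.

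In case (b), the claim is immediate if $\boldsymbol\Delta=\mathbf 0$. Otherwise connectedness makes every $h_i$ positive, so $m>0$. Since $\tau_{max}\ge1$, the $i$-th summand is nonnegative once $\rho^{n_i/2}\delta_{max}\le(1-\rho)m$. $\square$

The condition $\mathbf{AS}=\mathbf A$ holds when all neighborhoods contain the same amount of data. Examples are complete graphs, and regular graphs with equal data sizes.

## 5 Evaluation of the Two Bounds

This section shows that the correction is necessary. The proof of Theorem 1 does not depend on it.

### 5.1 System Setup

**Losses.** Let every sample of $v_i$ have loss $\frac12(w-c_i)^2$ with $w\in\mathbb R$, and start from $w_0=0$. Assumptions 1–3 hold with $L=\mu=1$ and $g_i^*=0$, and every $\eta\in(0,1/2)$ is admissible. With $w^*=\mathbf{Ac}$, we have

$$
F(w)-F^*=\tfrac12(w-w^*)^2,\qquad \rho=1-\eta,\qquad \xi_i=|c_i-w^*|,\qquad \frac{\delta_i}{1-\rho}=\frac{\xi_i^2}{2}.
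$$

For all nonnegative $T$, $\tau_{max}$ and $\psi_i$, the right-hand side of (1) is therefore at most

$$
B=\frac12(w^*)^2+\frac12\sum_i\alpha_i\max_{j\in\mathcal V_i}\xi_j^2. \tag{5}
$$

**Schedules.** Call a schedule *fair* if its staleness is bounded and every worker updates infinitely often. Round-robin selection with immediate delivery is fair.

The vector $\mathbf u=\eta\sum_{k\ge0}(\rho\mathbf S)^k\mathbf c$ satisfies

$$
\mathbf u=\rho\mathbf{Su}+\eta\mathbf c. \tag{6}
$$

Thus (2) reads $w_i(t+1)-u_i=\rho\sum_{j\in\mathcal V_i}\sigma^i_j(w_j(s_j)-u_j)$. The induction used for (4) gives $|w_i(s)-u_i|\le q^s\|\mathbf u\|_\infty$ for every version $s$ of $v_i$. Under every fair schedule, it follows that

$$
\lim_{T\to\infty}\big(F(\overline w_T)-F^*\big)=\tfrac12(\mathbf{Au}-w^*)^2. \tag{7}
$$

### 5.2 Evaluation Results

**The Impact of Distant Workers.** For an integer $r\ge2$, consider the following tree. The root $v_1$ has $r^4$ samples. It has $r^2$ children with $r$ samples each. Each child has $r^3$ leaves with one sample each. Set $c_1=1$ and $c_i=0$ for $i\ne1$.

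**Theorem 2.** *Fix $\eta\in(0,1/2)$. On this tree, the right-hand side of (1) is at most $1/r$ for every $T$, and $\delta'\le1/2$. Under every fair schedule the gap converges to a schedule-independent limit $\ell_r$, and*

$$
\liminf_{r\to\infty}\ell_r\ge\tfrac12(1-\eta)^4 .
$$

*Consequently, (1) is false even if its right-hand side is multiplied by any fixed constant. Moreover, $\delta'$ in Theorem 1 cannot be replaced by $\gamma\delta'$ for a universal constant $\gamma<1$.*

*Proof.* The root and its children hold a fraction $(1+r)/(1+r+r^2)\le1/r$ of the data. In particular $w^*=\alpha_1\le1/r$. Hence $\xi_1\le1$, and $\xi_i\le1/r$ for $i\ne1$. This gives $\delta'\le\max_i\xi_i^2/2\le1/2$. No leaf is adjacent to the root, so (5) gives

$$
B\le\frac1{2r^2}+\frac12\Big(\frac1r+\frac1{r^2}\Big)\le\frac1r .
$$

Put $\theta=1-1/r$. The weights that the root gives itself, a child gives the root, and a leaf gives its parent are respectively

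$$
\frac r{r+1},\qquad\frac{r^4}{r^4+r^3+r},\qquad\frac r{r+1}.
$$

Each is at least $\theta$. Since $\mathbf u\ge\mathbf 0$, equation (6) gives $u_1\ge\rho\theta u_1+\eta$, and $u_i\ge(\rho\theta)^2u_1$ at every leaf. The leaves hold at least a fraction $\theta$ of the data, so

$$
\mathbf{Au}\ge\frac{\rho^2\theta^3\eta}{1-\rho\theta}. \tag{8}
$$

As $r\to\infty$, the right-hand side tends to $\rho^2$ and $w^*\to0$. Equation (7) gives the claim on $\ell_r$, and hence $\ell_r/B\to\infty$.

Finally, $\kappa\to0$ along a fair schedule. If Theorem 1 held with $\gamma\delta'$, then $\ell_r\le\gamma/2$ for all $r$ and $\eta$. Letting $r\to\infty$ and then $\eta\to0$ gives $\gamma\ge1$. $\square$

**The Impact of Inherited Errors.** Replacing each $\delta_j$ by $\delta_{max}$ does not by itself repair (1). On the same tree, update the root $n$ times, then each child once, then each leaf once, with immediate delivery.

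As $n\to\infty$, the root's model tends to $\eta/(1-\rho\sigma^1_1)\ge\eta/(1-\rho\theta)$. So the limit of $\overline w_T$ obeys the lower bound in (8). Given $\varepsilon>0$, the gap therefore exceeds $\rho^4/2-\varepsilon$ for large $r$ and $n$.

On the other hand, $n_i=1$ for $i\neq1$ and $\delta_{max}\le\eta/2$. Even after the replacement, the right-hand side of (1) is at most $E_0+\alpha_1/2+\eta/2\le1/r+\eta/2$. For $\eta=1/10$ this equals $1/r+0.05$, while $\rho^4/2>0.32$. Thus the restriction on the right-hand side in Corollary 1(a) cannot be dropped.

**Equal Data Sizes.** Inequality (1) also fails for 100 workers with equal data sizes and a small step size. Join one end of a path of 75 workers, by one edge, to a clique of 25 workers. Set $c_i=3$ on the clique and $c_i=-1$ on the path, so that $w^*=0$. Exactly 26 neighborhoods meet the clique, so

$$
B=\frac{26\cdot9+74}{200}=1.54 .
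$$

The sizes $|\mathcal V_i|$ sum to 626 on the clique and 224 on the path. The row vector with entries $\pi_i=|\mathcal V_i|/850$ satisfies $\boldsymbol\pi\mathbf S=\boldsymbol\pi$, so (6) gives $\boldsymbol\pi\mathbf u=\boldsymbol\pi\mathbf c=1654/850$.

We have $\|\mathbf u\|_\infty\le3$. As $\eta\to0$, every limit point of $\mathbf u$ is fixed by $\mathbf S$, and is therefore constant because the graph is connected. Hence $\mathbf{Au}\to1654/850$. For all sufficiently small $\eta$, the limiting gap (7) exceeds $1.89>B$ under every fair schedule.

The statement of [1, Lemma 1] prints $\xi_i$ where its proof has $\xi_i^2$. Since all $\xi_i\ge1$ here, this example refutes (1) under either reading.

## 6 Conclusion

The published convergence bound of SA-ADFL is false in general, because its residual omits errors inherited through the network. Under the hypotheses used in the original analysis, one descent inequality and one induction over model versions prove a corrected bound. It has the same step sizes and decaying term, and the leading constant of its residual is optimal.

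## References

1. Ma, Q., Liu, J., Jia, Q., Zhou, X., Hu, Y., Xie, R.: Dynamic staleness control for asynchronous federated learning in decentralized topology. In: WASA 2024, LNCS 14998, pp. 99–117 (2025)
2. Shi, Y., Ma, Q., Xu, Y., Zhou, J., Hu, M., Liao, Y., Xu, H.: DySTop: dynamic staleness control and topology construction for asynchronous decentralized federated learning. arXiv:2508.01996 (2025)
3. Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and Distributed Computation: Numerical Methods. Prentice Hall (1989)
4. Feyzmahdavian, H.R., Aytekin, A., Johansson, M.: A delayed proximal gradient method with linear convergence rate. In: IEEE International Workshop on Machine Learning for Signal Processing (2014)
5. Feyzmahdavian, H.R., Johansson, M.: Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522 (2021)
6. Chen, J., Sayed, A.H.: Distributed Pareto optimization via diffusion strategies. arXiv:1208.2503 (2012)
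7. Wu, X., Liu, C., Magnússon, S., Johansson, M.: Delay-agnostic asynchronous distributed optimization. arXiv:2303.18034 (2023)
8. Xi, C., Wu, Q., Khan, U.A.: On the distributed optimization over directed networks. arXiv:1510.02146 (2015)
9. Palmieri, L., Valerio, L., Boldrini, C., Passarella, A., Conti, M., Kertész, J.: How network topology and data heterogeneity shape decentralized learning: a spectral analysis. arXiv:2611.26104 (2026)
10. Nguyen, L., Nguyen, P.H., van Dijk, M., Richtárik, P., Scheinberg, K., Takáč, M.: SGD and Hogwild! Convergence without the bounded gradients assumption. In: ICML, pp. 3750–3758 (2018)
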